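\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thr}{Theorem}[section]
\newtheorem{lemma}[thr]{Lemma}
\newtheorem{prop}[thr]{Proposition}
\newtheorem{fact}[thr]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[thr]{Definition}
\newtheorem{remark}[thr]{Remark}

\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}\newcommand{\cG}{\mathcal G}
\newcommand{\fR}{\mathfrak R}\newcommand{\FF}{\mathbb F}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}\newcommand{\agr}{\operatorname{agr}}
\newcommand{\dotp}[1]{\langle #1\rangle}
\newcommand{\NP}{\mathsf{NP}}\newcommand{\RP}{\mathsf{RP}}

\title{Copying the Expert Is an Optimal Polynomial-Time\\
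Approximation for Robust Reward Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When feedback identifies a reward only up to a \emph{feasible set}, the robust
approach of Lazzati and Metelli deploys the object with the smallest worst-case
loss over that set. They call this loss the \emph{uninformativeness}, implement
the approach efficiently for comparing two policies, and ask for algorithms for
other applications. In this paper, we determine how well this can be done for
\emph{planning in a new environment}. Given an optimal expert and a horizon
$H\ge2$, we show that copying the expert comes within a factor $H$ of the
uninformativeness, and that no polynomial-time algorithm guarantees a smaller
factor unless $\NP=\RP$. For deterministic experts the best factor is $H/2+1$,
again attained by copying, unless SAT has a randomized quasi-polynomial
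algorithm. For maximum causal entropy experts and for comparisons, every
constant factor is hard already at $H=2$. We conclude by showing that, for an
optimal expert, it is NP-hard to tell whether the uninformativeness is at most
$\epsilon$ or at least $H-\epsilon$, although one can decide in polynomial time
whether it is zero.
\end{abstract}

\section{Introduction}\label{sec:intro}

Reward Learning (ReL) infers a reward function from demonstrations or
comparisons \cite{ng2000,ziebart2010}. A standard reason to learn the reward of
an expert, instead of copying its actions, is \emph{transfer}: if the dynamics
change, the reward can be optimized again \cite{fu2018}.

The obstacle is that many rewards explain the same feedback, and they may
prescribe different behavior under the new dynamics \cite{cao2021,metelli2021}.
Skalse et al.\ \cite{skalse2023} treat this issue qualitatively, by asking
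whether all the feasible rewards agree on the downstream application. Lazzati
and Metelli \cite{lazzati2025} make it quantitative. They attach a loss to each
application, minimize its worst case over the feasible set, and call the
resulting value the \emph{uninformativeness} $\cI$. For assessing a preference
between two policies, their algorithm Rob-ReL attains loss $\cI+\epsilon$ and
estimates $\cI$ within $\epsilon$ in polynomial time. They leave the other
applications of their framework, including planning, to future work.

For planning, the robust approach is a minimax-regret problem. Solving such
problems \emph{exactly} over \emph{general} reward polytopes is NP-hard
\cite{xu2009}. However, this says little about ReL, where the feasible sets are
highly structured and an approximate solution would suffice.

In this paper, we find the best approximation ratio that an efficient algorithm
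can guarantee from an optimal expert. It is attained by an algorithm that learns
no reward and never looks at the new environment. Table~\ref{tab} collects the
results.

\textbf{Contributions.}~~We prove the following.
\begin{itemize}[noitemsep,leftmargin=*,topsep=0pt]
\item Copying an optimal expert has worst-case loss at most $H\cI$ in every
environment, and at most $(H/2+1)\cI$ if the expert is deterministic
(Section~\ref{sec:upper}).
\item Both factors are optimal among efficient algorithms, for every $H\ge2$.
Maximum causal entropy experts and comparisons admit no constant factor
(Section~\ref{sec:policy}). The main tool is a version of Label Cover that has
essentially one solution, even at arbitrarily low success probability.
\item No efficient estimate of $\cI\in[0,H]$ has a better worst-case error than
the constant $H/2$. In contrast, the qualitative criterion $\cI=0$ is easy to
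check for an optimal expert (Section~\ref{sec:value}).
\end{itemize}

Appendix~\ref{apx:related} discusses further related work, and
Appendices~\ref{apx:upper}--\ref{apx:rigid} contain the proofs.

\begin{table}[t]
\centering
\begin{tabular}{||l c c||}
\hline
Feedback & Ratio of copying & Every smaller ratio is hard\\
\hline\hline
optimal expert & $H$ & $H$\\
deterministic optimal expert & $H/2+1$ & $H/2+1$ $^\dagger$\\
deterministic $t$-suboptimal expert, $t\le H-1$
 & $1+\frac{H}{1+t}$ & $\frac{H-1}{4(1+t)}$\\[2pt]
\hline
$\beta$-MCE expert & unbounded & $\infty$\\
trajectory or policy comparisons & -- & $\infty$\\
\hline
\end{tabular}
\caption{Approximability of robust planning at a fixed horizon $H\ge2$. Hardness
assumes $\NP\ne\RP$. The entry $\dagger$ assumes that SAT has no randomized
quasi-polynomial algorithm; under $\NP\ne\RP$ we obtain $(H+1)/2$.}
\label{tab}
\end{table}

\section{Preliminaries}\label{sec:prelim}

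\paragraph{Notation.} We write $[N]=\{1,\dots,N\}$ and $z_+=\max\{z,0\}$. For a
distribution $P$ and a function $V$, we let $PV=\sum_oP(o)V(o)$. An algorithm is
\emph{efficient} if it runs in polynomial time, possibly using randomness.
\emph{Quasi-polynomial} means $2^{\operatorname{polylog}n}$.

\paragraph{Markov Decision Processes (MDPs).} Fix finite sets $\cS,\cA$ and a
horizon $H\ge2$. An \emph{environment} $p$ consists of an initial distribution
and transition kernels $p_h(\cdot|s,a)$. Rewards range over
$\fR=[0,1]^{\cS\times\cA\times[H]}$, and policies are Markov and possibly
stochastic. If $d$ is the state-action visitation distribution of $\pi$ in $p$,
its expected return is $J^\pi(r;p)=\dotp{d,r}$. We let
$J^*(r;p)=\max_\pi J^\pi(r;p)$. The regularized return $J_\beta^\pi$ adds
$-\beta\log\pi_h(a_h|s_h)$ to the reward at each step.

\paragraph{Reward Learning (ReL).} We follow \cite{lazzati2025}. A set of
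feedback $\cF$ defines a feasible set $\cR_\cF\subseteq\fR$ through constraints
of the following kinds.
\begin{itemize}[noitemsep,leftmargin=*]
\item A \emph{$t$-suboptimal expert} $\pi^E$ in $p$ imposes
$J^{\pi^E}(r;p)\ge J^*(r;p)-t$. The expert is \emph{optimal} if $t=0$.
\item A \emph{$\beta$-MCE} (maximum causal entropy) \emph{expert} imposes
$\pi^E\in\arg\max_\pi J^\pi_\beta(r;p)$.
\item A \emph{comparison} of two trajectories, or of two policies in an
environment of its own, constrains the difference of their returns. A
\emph{hard} comparison says that it is nonnegative. A \emph{BTL} comparison with
probability $q$ says that it equals $\log(q/(1-q))$.
\end{itemize}
Our application is planning in a target environment $p'$. The loss of a policy
$x$, its worst-case loss, and the uninformativeness are:
\[
\cL(r,x)=J^*(r;p')-J^x(r;p'),\qquad
\cC(x)=\max_{r\in\cR_\cF}\cL(r,x),\qquad
\cI=\min_x\cC(x).
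\]
All environments and feedback are given explicitly, with rational entries, so
there is no estimation error. An algorithm has \emph{ratio} $\alpha$ on a class
of problems if, on each of them, it outputs with probability at least $2/3$ a
policy with $\cC(x)\le\alpha\cI$.

\section{Copying the Expert}\label{sec:upper}

In this section, we analyze the algorithm that outputs $\pi^E$, whatever $p'$
is.

\begin{thr}\label{thr:upper}
Let $\cF$ consist of one expert $\pi^E$. For every target environment $p'$:
\begin{enumerate}[label=(\roman*),noitemsep]
\item if $\pi^E$ is optimal, then $\cC(\pi^E)\le H\,\cI$;
\item if $\pi^E$ is deterministic and optimal, then
$\cC(\pi^E)\le(H/2+1)\,\cI$;
\item if $\pi^E$ is deterministic and $t$-suboptimal with $t\le H-1$, then
$\cC(\pi^E)\le\big(1+\frac H{1+t}\big)\cI$.
\end{enumerate}
\end{thr}
\begin{proof}[Proof sketch]
Suppose that the robust policy beats $\pi^E$ by $z$ under a feasible reward $r$.
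Reverse the sign of $r$, divide it by $H-1$, and add a bonus for the actions of
the expert. The new reward is feasible, and under it $\pi^E$ beats the robust
policy by at least $z/(H-1)$. Hence $z\le(H-1)\cI$, which gives (i). The other
claims use other choices of the second reward (Appendix~\ref{apx:upper}).
\end{proof}

\section{The Limits of the Robust Approach}\label{sec:lower}

In this section, we show that these ratios cannot be improved efficiently. We
consider in turn the two outputs of the robust approach: the policy, and the
value $\cI$.

\subsection{Choosing the Policy}\label{sec:policy}

\begin{thr}\label{thr:main}
Fix $H\ge2$, $\epsilon>0$, and one of the following classes of feedback, with
its pair $(I_0,C_0)$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item one optimal expert, with $\big(1-\frac1H,\;H-1\big)$;
\item one deterministic optimal expert, with $\big(\frac{2H}{H+1},\;H\big)$;
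\item one deterministic $t$-suboptimal expert, for a fixed $t\ge0$, with
$\big(2+2t,\;\frac{H-1}2\big)$;
\item one $\beta$-MCE expert, for a fixed $\beta>0$, or comparisons of any one
of the four kinds, with $(0,\;H-1)$.
\end{enumerate}
Unless $\NP=\RP$, there is no efficient algorithm that, on every problem of the
class with $\cI\le I_0+\epsilon$, finds with probability at least $2/3$ a policy
with $\cC(x)\le C_0-\epsilon$. In particular, no efficient algorithm has a
constant ratio smaller than $C_0/I_0$.

In case (b), the same holds with $I_0=\frac{2H}{H+2}$, unless SAT has a
randomized quasi-polynomial algorithm.
\end{thr}

For instance, with a deterministic optimal expert there may be a policy that
loses less than $2$ under every feasible reward, and yet it is hard to improve
on the trivial bound $H$. Together with Theorem~\ref{thr:upper}, this proves
Table~\ref{tab}.

The hardness is not due to missing coverage: our experts visit every state
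that is reachable in $p'$. Moreover, the loss is incurred under one feasible
reward that does not depend on the algorithm, so it can be taken as the true
reward. Finally, case (c) uses the demonstration feedback of Rob-ReL, and the
zero reward satisfies its Slater condition with margin $t$. Thus, for $H>5+4t$,
the guarantee $\cI+\epsilon$ of Rob-ReL has no efficient counterpart for
planning.

\begin{proof}[Proof sketch]
Consider first a single choice between two absorbing states $o$ and $o'$. An
optimal expert can reveal that the value of $o'$ is at most $1$ below that of
$o$, while it may be $H-1$ above. Choosing $o'$ with probability $1-1/H$ has
worst-case loss $1-1/H$, and choosing $o$ has worst-case loss $H-1$.

We hide the way to $o'$ in a Label Cover instance. The initial state is a left
vertex, the action is a label, and the next state is a random encoding of the
projected label. A policy can gain only by playing a good labeling. However,
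ordinary Label Cover does not suffice: if there are many unrelated good
labelings, then $\cI$ is large and every policy has a small ratio. We therefore
build \emph{rigid} instances, in which one labeling accounts for almost all the
satisfied edges of every labeling (Lemma~\ref{lem:rigid}). We start from a
circuit with a unique solution and chain $T$ proofs, each certifying that the
answers to the earlier ones were the canonical answers. After the first
deviation every statement is false, so a deviation pays off in only one of the
$T$ proofs.
\end{proof}

\begin{remark}\label{rem:variants}
The model of \cite{lazzati2025} has a fixed initial state.
Theorem~\ref{thr:upper} covers it, and our lower bounds hold there for $H\ge3$
with $H-1$ in place of $H$. Also, the ratio $H$ in case (a) remains optimal when
$p'$ has the same initial distribution as $p$ and arbitrarily close transitions.
See Appendix~\ref{apx:other}.
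\end{remark}

\subsection{Quantifying the Error}\label{sec:value}

The value $\cI\in[0,H]$ is meant to tell whether more feedback is needed before
deployment. It cannot be estimated with any nontrivial accuracy.

\begin{thr}\label{thr:value}
Fix $H\ge2$ and $\epsilon\in(0,1)$. Given one deterministic optimal expert, it
is NP-hard to distinguish $\cI\le\epsilon$ from $\cI\ge H-\epsilon$.
\end{thr}

The first $\epsilon$ cannot be replaced by zero:

\begin{prop}\label{prop:zero}
Given one optimal expert, whether $\cI=0$ can be decided with
$O(|\cS||\cA|H)$ calls to backward induction.
\end{prop}

The condition $\cI=0$ is how \cite{lazzati2025} express the criterion of
\cite{skalse2023} in their framework. For reward transfer, the qualitative
criterion is thus tractable and its quantitative relaxation is not.

\section{Conclusion}

We determined the approximability of robust reward transfer from an optimal
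expert. The threshold depends only on the horizon, and copying the expert
attains it.

\paragraph{Limitations and future work.} The results concern the worst case, and
on a particular problem planning may do much better than copying. For
$t$-suboptimal experts, our bounds match only up to a constant factor, and the
upper bound requires a deterministic expert. For deterministic optimal experts,
the last $1/2$ of the threshold uses an assumption stronger than $\NP\ne\RP$.
Our instances have a large number of actions (a constant, in the polynomial-time
reductions), and we do not know the threshold for two actions.

\appendix

\section{Additional Related Work}\label{apx:related}

We discuss three groups of papers.

\paragraph{Works on uncertain rewards.} Regan and Boutilier \cite{regan2009}
compute minimax regret over a reward polytope by constraint generation, and Xu
and Mannor \cite{xu2009} prove that the exact problem is NP-hard. Zhou and Li
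\cite{zhou2023} use minimax regret over rewards inferred from demonstrations.
Huang et al.\ \cite{huang2018} maximize the worst-case \emph{return}, a
different objective that they solve efficiently. Viano et al.\ \cite{viano2021}
bound the loss of MCE methods by the distance between the two dynamics. We are
not aware of an earlier approximation threshold for the tabular feasible sets of
\cite{lazzati2025}.

\paragraph{Works on minimax regret with interval costs.} For linear programs
with interval costs, evaluating the maximum regret is NP-hard
\cite{averbakh2005}. Kasperski and Zieli\'nski \cite{kz2026} recently ruled out
ratios below about $1.0287$, starting from Unique Games. In that setting the
midpoint of the intervals always gives ratio $2$ \cite{kz2006,conde2010}, so
larger lower bounds need asymmetric sets, such as ours. The proof of
Theorem~\ref{thr:upper} adapts the reflection behind the midpoint bound, and
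part (ii) also uses the usual coupling for behavioral cloning \cite{ross2010}.

\paragraph{Works on probabilistically checkable proofs.} Rigid games are related
to strong canonical PCPs \cite{dgg,paradise}, which reject a proof with
probability proportional to its distance from the canonical one. That property
constrains proofs accepted with probability near $1$, whereas we must constrain
proofs accepted with any small probability. Our encoding of labels is the biased
long code \cite{ds}. Lemma~\ref{lem:strong} follows the standard
manifold-versus-point construction (see \cite{dh}), with the linearization
operators of \cite{shen} used to make the proof unique.

\section{Proof of Theorem \ref{thr:upper}}\label{apx:upper}

Let $x$ attain $\cI$, and let $d,d^E$ be the visitation distributions of
$x,\pi^E$ in $p'$. For all $r,r'\in\cR_\cF$:
\begin{equation}\label{eq:two}
\cL(r,\pi^E)\le\cI+\dotp{d-d^E,r},\qquad \dotp{d^E-d,r'}\le\cI .
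\end{equation}
We fix $r\in\cR_\cF$ and bound $\dotp{d-d^E,r}$ by choosing $r'$. Below,
$V^E,Q^E$ are the value functions of the expert in $p$, and $V^*$ is the optimal
one.

\paragraph{(i)} Call $a$ \emph{supported} at $(s,h)$ if $\pi^E_h(a|s)>0$. Let
$\lambda=1/(H-1)$. Put $c_h(s)=1$ for $h\ge2$, and
$c_1(s)=1+\lambda\min_a r_1(s,a)$, the minimum being over supported actions. Let
$r'=c-\lambda r$ on supported actions and $r'=0$ elsewhere. Then $r'\in\fR$, and
$r'\le c-\lambda r$ everywhere.

We check that $r'$ is feasible. Let $(s,h)$ be visited by $\pi^E$ in $p$. Since
$\pi^E$ is optimal for $r$, all supported actions there have the same
$Q^E_h(s,a;r)$. Hence they have the same
\[
Q^E_h(s,a;r')=c_h(s)+H-h-\lambda Q^E_h(s,a;r).
\]
This common value is at least $H-h$. Indeed, for $h\ge2$ it is at least
$(H-h+1)(1-\lambda)\ge H-h$. For $h=1$ some supported action has $r'=1$, so it
is at least $1+(H-1)(1-\lambda)=H-1$. An unsupported action earns at most $H-h$
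from step $h$ on, and supported actions lead only to visited pairs. By backward
induction, $V^*=V^E$ for $r'$ on visited pairs, so $r'\in\cR_\cF$.

Since $\dotp{d^E-d,c}=0$, we get
$\cI\ge\dotp{d^E-d,r'}\ge\dotp{d^E-d,c-\lambda r}=\lambda\dotp{d-d^E,r}$. Now
apply Eq.~\eqref{eq:two}.

\paragraph{(ii)} Let $\tau_h=\frac12\|d_h-d^E_h\|_1$, and let $\theta_h$ be the
probability that $x$ takes a non-expert action at step $h$ in $p'$. By coupling,
$\tau_h\le\theta_1+\dots+\theta_h$. For $k\in[H]$, let $r'_h$ be the indicator of
the expert's action for $h<k$, let $r'_k=\one\{d^E_k>d_k\}$, and let $r'_h=0$
for $h>k$. At step $k$ only expert actions are rewarded. From a step $h<k$,
following the expert earns at least $k-h$, and deviating at $h$ earns at most
$k-h$. So $r'\in\cR_\cF$, and for all $h<k$:
\[
\cI\ge\dotp{d^E-d,r'}=\theta_1+\dots+\theta_{k-1}+\tau_k\ge\tau_h+\tau_k .
\]
Averaging over the pairs $h<k$ gives $\dotp{d-d^E,r}\le\sum_h\tau_h\le H\cI/2$.

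\paragraph{(iii)} Let $\lambda=(1+t)/H\le1$. Let $r'=1-\lambda r$ on expert
actions and $r'=0$ elsewhere. Then $V^E_h(s;r')\ge(H-h+1)(1-\lambda)\ge H-h-t$,
while a non-expert action earns at most $H-h$. By backward induction
$V^*\le V^E+t$ for $r'$, so $r'\in\cR_\cF$. As in (i),
$\cI\ge\lambda\dotp{d-d^E,r}$. \qed

\section{Proofs for Section \ref{sec:lower}}\label{apx:lower}

We describe the target environment in Appendix~\ref{apx:target}, prove
Theorem~\ref{thr:main} in Appendix~\ref{apx:main}, and prove the remaining
results in Appendix~\ref{apx:other}.

\subsection{Games and the Target Environment}\label{apx:target}

A \emph{game} (a Label Cover instance) has left vertices $U$, right vertices
$Y$, alphabets $\Lambda$ and $\Sigma$, and a rational distribution on a finite
set of edges. An edge $e$ has endpoints $(u,y)\in U\times Y$ and a map
$\psi_e:\Lambda\to\Sigma\cup\{\bot\}$. Here $\bot$ is a new symbol, and we set
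$\psi_e(\bot)=\bot$. Every vertex has positive probability. The symbols $\PP$
and $\E$ refer to a random edge $e$ with endpoints $(u,y)$.

A \emph{labeling} is a pair of maps $a:U\to\Lambda\cup\{\bot\}$ and
$\sigma:Y\to\Sigma$. It \emph{satisfies} $e$ if $\psi_e(a(u))=\sigma(y)$, and it
is \emph{perfect} if it satisfies all edges. The \emph{value} of the game is the
largest probability that a labeling satisfies $e$.

\begin{defi}
A game with a perfect labeling $(a^*,\sigma^*)$ is \emph{$\delta$-rigid} if
every labeling $(a,\sigma)$ has
\[
\PP[e\text{ is satisfied and }\sigma(y)\ne\sigma^*(y)]\le\delta .
\]
It is \emph{strongly $\delta$-rigid} if every labeling has
$\PP[e\text{ is satisfied and }a(u)\ne a^*(u)]\le\delta$.
\end{defi}

Strong rigidity implies rigidity. The next two lemmas are proved in
Appendix~\ref{apx:rigid}.

\begin{lemma}\label{lem:rigid}
For every $\delta>0$ there is a polynomial-time map from Boolean circuits $\phi$
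to games, with alphabets depending only on $\delta$, such that the game has
value at most $\delta$ if $\phi$ is unsatisfiable, and is $\delta$-rigid if
$\phi$ has exactly one satisfying assignment.
\end{lemma}

\begin{lemma}\label{lem:strong}
The same holds with ``strongly $\delta$-rigid'', for a map that runs in
quasi-polynomial time and has $|\Sigma|\le\operatorname{polylog}|\phi|$ and
$|\Lambda|\le2^{\operatorname{polylog}|\phi|}$.
\end{lemma}

\paragraph{The environment.} Fix a game and a rational $\eta\in(0,1)$, and put
\[
L=H-1,\qquad \zeta=\sqrt{\delta/\eta},\qquad \cA=\Lambda\cup\{\bot\}.
\]
The states include the \emph{contexts} $u\in U$ and the \emph{outcomes} $(y,Z)$,
with $y\in Y$ and $Z\subseteq\Sigma$. Let $B_y$ be the law of $(y,Z)$ when $Z$
contains each symbol independently with probability $\eta$. For $c\in\Sigma$,
let $P_{y,c}$ be $B_y$ conditioned on $c\in Z$, and let $P_{y,\bot}=B_y$. Note
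that $P_{y,c}\le B_y/\eta$.

In $p'$, the initial state is the left endpoint $u$ of a random edge, and action
$a$ leads to an outcome drawn from $\E[P_{y,\psi_e(a)}\mid u]$. In $p'$ and in
all the environments of experts below, we specify transitions at step $1$ only.
All other transitions are self-loops.

For a reward $r$, define:
\begin{align*}
V(o)&=\sum_{h=2}^H\max_a r_h(o,a), & D(o)&=V(o)-\sum_{h=2}^Hr_h(o,\bot),\\
\Gamma_y(c)&=P_{y,c}V-B_yV, & \Delta(u,a)&=r_1(u,a)-r_1(u,\bot).
\end{align*}
Thus $\Gamma_y(c)\in[-L,L]$ is the gain of the symbol $c$, and
$\Gamma_y(\bot)=0$.

\paragraph{Rewards that encode a labeling.} For $\sigma:Y\to\Sigma$, let
$r^\sigma_h((y,Z),\cdot)=\one\{\sigma(y)\in Z\}$ for $h\ge2$, and let $r^\sigma$
vanish elsewhere. Its gains are $\Gamma_y(c)=(1-\eta)L\one\{c=\sigma(y)\}$. For
a policy $x$, let $\agr(x,\sigma)$ be the probability that $\psi_e(a)=\sigma(y)$
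when $a\sim x_1(\cdot|u)$. Then
$J^x(r^\sigma;p')=\eta L+(1-\eta)L\agr(x,\sigma)$. So, if $\sigma$ is part of a
perfect labeling:
\begin{equation}\label{eq:witness}
\cL(r^\sigma,x)=(1-\eta)L\,\big(1-\agr(x,\sigma)\big).
\end{equation}

\paragraph{Arbitrary rewards.} In a rigid game, only the symbols $\sigma^*(y)$
contribute a significant gain.

\begin{lemma}\label{lem:decode}
Let $r\in\fR$ and $a:U\to\cA$. If the game is $\delta$-rigid, let $M$ be the
event $\psi_e(a(u))=\sigma^*(y)$. If it has value at most $\delta$, let
$M=\emptyset$. In both cases:
\[
\E\big[|\Gamma_y(\psi_e(a(u)))|\,\one_{M^c}\big]\le L\zeta .
\]
\end{lemma}
\begin{proof}
The functions $\chi_c=(\one\{c\in Z\}-\eta)/\sqrt{\eta(1-\eta)}$ are orthonormal
under $B_y$, and $\Gamma_y(c)=\sqrt{(1-\eta)/\eta}\;B_y(V\chi_c)$. Bessel's
inequality gives $\sum_c\Gamma_y(c)^2\le L^2/\eta$. Hence we can draw a random
$\sigma$ that takes each value $c$ at $y$ with probability at least
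$\eta\Gamma_y(c)^2/L^2$. For every $\sigma$, the probability that $(a,\sigma)$
satisfies $e$ and $M$ fails is at most $\delta$. Averaging over $\sigma$ gives
$\E[\Gamma_y(\psi_e(a(u)))^2\one_{M^c}]\le L^2\delta/\eta$. We conclude by
Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:honest}
Let the game be $\delta$-rigid. Let $x^\theta$ play $a^*(u)$ with probability
$\theta$ at step $1$, and play $\bot$ in all other cases. For $r\in\fR$, let
$a(u)$ be an optimal first action in $p'$, let $M$ be as in
Lemma~\ref{lem:decode}, and let $\Gamma^*=\Gamma_y(\sigma^*(y))$. Then:
\[
\cL(r,x^\theta)\le\E\big[\Delta(u,a(u))-\theta\Delta(u,a^*(u))\big]
+\E\big[\Gamma^*(\one_M-\theta)\big]+\tfrac1\eta\E[B_yD]+L\zeta .
\]
\end{lemma}
\begin{proof}
With $J_0=\E[r_1(u,\bot)+B_yV]$, we have:
\begin{align*}
J^*(r;p')&=J_0+\E\big[\Delta(u,a(u))+\Gamma_y(\psi_e(a(u)))\big]
\overset{(1)}{\le}J_0+\E\big[\Delta(u,a(u))+\Gamma^*\one_M\big]+L\zeta,\\
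J^{x^\theta}(r;p')&\overset{(2)}{\ge}J_0+\theta\,\E\big[\Delta(u,a^*(u))+\Gamma^*\big]
-\tfrac1\eta\E[B_yD],
\end{align*}
where (1) is Lemma~\ref{lem:decode}, and (2) uses that $x^\theta$ earns
$V(o)-D(o)$ at an outcome $o$, that $D\ge0$, and that $P_{y,c}\le B_y/\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thr:main}}\label{apx:main}

\begin{proof}
For each class, Lemmas~\ref{lem:flat}--\ref{lem:sub} below turn any game into a
problem of that class, with a nonempty feasible set, in time polynomial in the
size of the game and in $2^{|\Sigma|}$. In case (c), take $\eta=1/2$. In the
other cases take $\eta$ small, and in case (d) take also $\kappa$ small. Then
take $\delta$ small. By those lemmas, these constants can be chosen so that, for
every $\delta$-rigid game:
\begin{equation}\label{eq:gap}
\cI\le I_0+\epsilon,\qquad\text{and}\qquad
\cC(x)\le C_0-\epsilon\ \Longrightarrow\ \agr(x,\sigma^*)>\delta .
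\end{equation}

Suppose that the algorithm in the statement exists. Valiant and Vazirani
\cite{vv} give a randomized polynomial-time map that preserves unsatisfiability,
and turns a satisfiable circuit with $n$ inputs into one with exactly one
satisfying assignment with probability $\Omega(1/n)$. Given a circuit, apply
this map and then Lemma~\ref{lem:rigid}, build the ReL problem, and run the
algorithm to get a policy $x$. Accept if $\max_\sigma\agr(x,\sigma)>\delta$.
This maximum is computed in polynomial time, separately for each $y$.

If the circuit is unsatisfiable, the game has value at most $\delta$, so we
never accept. If it is satisfiable, Eq.~\eqref{eq:gap} shows that we accept with
probability $\Omega(1/n)$. By repetition, $\NP=\RP$. The last claim follows in
the same way from Lemma~\ref{lem:strong} and the second bound of
Lemma~\ref{lem:det}. Finally, a ratio $\alpha<C_0/I_0$ satisfies
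$\alpha(I_0+\epsilon)\le C_0-\epsilon$ for small $\epsilon$.
\end{proof}

\subsubsection{Optimal Experts, MCE Experts, and Comparisons}

\begin{lemma}\label{lem:flat}
Let $\kappa=1$ in case (a), and let $\kappa\in(0,1]$ be any constant in case
(d). There is feedback of the given class such that, if the game is
$\delta$-rigid:
\[
\cI\le\frac{\kappa L}{\kappa+L}+L\zeta,\qquad
\cC(x)\ge(1-\eta)L\big(1-\agr(x,\sigma^*)\big)\quad\text{for all }x .
\]
\end{lemma}
\begin{proof}
It suffices to ensure two properties.
\begin{enumerate}[label=(P\arabic*),noitemsep]
\item Every feasible reward has $\Delta=0$, $D=0$, and $\Gamma\ge-\kappa$.
\item For every $\sigma$, some feasible reward equals $r^\sigma$ on contexts and
outcomes.
\end{enumerate}
Indeed, (P2) and Eq.~\eqref{eq:witness} give the bound on $\cC$. By (P1),
$\Gamma^*(\one_M-\theta)\le\max\{(1-\theta)L,\theta\kappa\}$, so
Lemma~\ref{lem:honest} with $\theta=L/(\kappa+L)$ gives the bound on $\cI$.

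\emph{Optimal expert.} Add a \emph{test state} $s_{y,c}$ for each $y\in Y$ and
$c\in\Sigma\cup\{\bot\}$. In $p$, the initial state is distributed as in $p'$
with probability $1/2$, and is a uniform test state otherwise. At a context $u$,
all actions lead to $\E[B_y\mid u]$. At $s_{y,c}$, action $\bot$ leads to
$P_{y,c}$ and the other actions lead to $B_y$. The expert plays $\bot$ at test
states at step $1$, and plays uniformly everywhere else.

The expert visits all contexts and outcomes, and its actions there do not affect
the transitions. Hence it is optimal if and only if the rewards at contexts
(step $1$) and outcomes (steps $h\ge2$) do not depend on the action, and
\[
r_1(s_{y,c},\bot)-r_1(s_{y,c},a)+\Gamma_y(c)\ge0\qquad\text{for all }y,c
\text{ and }a\in\Lambda .
\]
This gives (P1) with $\kappa=1$. The reward $r^\sigma$ has $\Gamma\ge0$, so it is
feasible, which gives (P2).

\emph{MCE expert.} Modify $p$ so that action $\bot$ at $s_{y,c}$ leads to
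$B_y+(P_{y,c}-B_y)/L$. Choose a rational $\rho$ with
$\nu=\beta\log\rho\in[1-\kappa/L,1]$. At test states at step $1$, the expert now
plays $\bot$ with $\rho$ times the probability of each other action.

A policy maximizes $J_\beta$ if and only if, at each reachable state and step,
it is proportional to $\exp(Q/\beta)$, where $Q$ is the soft optimal value
function \cite{ziebart2010}. At contexts and outcomes this again says that the
rewards do not depend on the action. The soft value of an outcome at step $2$ is
then $V+L\beta\log|\cA|$, so the condition at test states is:
\[
r_1(s_{y,c},\bot)-r_1(s_{y,c},a)+\Gamma_y(c)/L=\nu\qquad\text{for all }a\in\Lambda .
\]
Thus $\Gamma\ge L(\nu-1)\ge-\kappa$, which gives (P1). For $r^\sigma$ we have
$\nu-\Gamma_y(c)/L\in[-1,1]$, so rewards in $[0,1]$ at the test states solve
these equations. This gives (P2).

\emph{Comparisons.} Two trajectories that stay in one state and differ in one
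action can be tied, either by two opposite hard comparisons or by a BTL
comparison with $q=1/2$. We use ties to make the rewards at contexts and
outcomes independent of the action.

Fix $b\in\Lambda$. For each pair of outcomes $o=(y,Z)$ and $o'=(y,Z\cup\{c\})$
with $c\notin Z$, add a new state $z$. For each $h\ge2$, compare two
trajectories that are at $(z,\bot)$ at all steps, with these exceptions: the
first is at $(o',\bot)$ at step $h$, and the second is at $(z,b)$ at step $h-1$
and at $(o,\bot)$ at step $h$. The difference of their returns is:
\[
r_{h-1}(z,\bot)-r_{h-1}(z,b)+r_h(o',\bot)-r_h(o,\bot).
\]
With hard comparisons, we require it to be nonnegative, and we tie the actions
at $z$. With BTL comparisons, we require it to equal
$\nu=\log\rho\in[1-\kappa/L,1]$, with $\rho$ rational.

In both cases $V(o')-V(o)\ge-\kappa$. Since $\Gamma_y(c)$ is $1-\eta$ times an
average of such differences, (P1) holds. For $r^\sigma$ we have
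$r_h(o',\bot)-r_h(o,\bot)\in\{0,1\}$, so rewards in $[0,1]$ at $z$ satisfy the
constraints, and (P2) holds. Each compared pair is generated by two
deterministic policies in a deterministic environment, so these constraints are
also policy comparisons.
\end{proof}

\subsubsection{Deterministic Optimal Experts}

\begin{lemma}\label{lem:det}
There is feedback consisting of one deterministic optimal expert such that:
\begin{enumerate}[label=(\roman*),noitemsep]
\item if the game is $\delta$-rigid, then $\cI\le\frac{2H}{H+1}+H\zeta$;
\item if it is strongly $\delta$-rigid, then $\cI\le\frac{2H}{H+2}+\delta+H\zeta$;
\item if it has value at most $\delta$, then $\cI\le H\zeta$;
\item if $\sigma$ is part of a perfect labeling, then
$\cC(x)\ge(1-\eta)H(1-\agr(x,\sigma))$ for all $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start from the environment $p$ of the optimal expert in Lemma~\ref{lem:flat},
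and add a second copy of the outcomes. We mark the quantities of this copy with
a bar. At a context $u$, action $a$ now leads to
$\E[\bar B_y+(\bar P_{y,\psi_e(a)}-\bar B_y)/L\mid u]$. The expert always plays
$\bot$. It visits the original outcomes through the states $s_{y,\bot}$, and
their copies through the contexts. Hence every feasible reward has $D=\bar D=0$,
$\Gamma\ge-1$, and:
\begin{equation}\label{eq:delta}
\Delta(u,a)\le-\E[\bar\Gamma_y(\psi_e(a))\mid u]/L .
\end{equation}

Fix a feasible $r$. Let $a(u)$ be an optimal first action in $p'$, let $M$ be as
in Lemma~\ref{lem:decode}, and let $\mu=\PP[M]$. By Eq.~\eqref{eq:delta} and
Lemma~\ref{lem:decode} applied to the second copy,
$\E[\Delta(u,a(u))]\le\mu+\zeta$. In case (iii) we have $\mu=0$, so
\[
\cL(r,\pi^E)=\E\big[\Delta(u,a(u))+\Gamma_y(\psi_e(a(u)))\big]\le\zeta+L\zeta=H\zeta .
\]

Now let the game be rigid. Since rewards lie in $[0,1]$:
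\[
\Delta(u,a(u))-\theta\Delta(u,a^*(u))
\le(1-\theta)\Delta(u,a(u))+\theta\one\{a(u)\ne a^*(u)\}.
\]
Also $\E[\Gamma^*(\one_M-\theta)]\le\mu(1-\theta)L+(1-\mu)\theta$. Thus
Lemma~\ref{lem:honest} gives:
\[
\cL(r,x^\theta)\le\theta\,\PP[a(u)\ne a^*(u)]+\mu(1-\theta)H+(1-\mu)\theta+H\zeta .
\]
For (i), take $\theta=H/(H+1)$. Then $(1-\theta)H=\theta$, and the bound is at
most $2\theta+H\zeta$. For (ii), strong rigidity applied to $(a,\sigma^*)$ gives
$\PP[a(u)\ne a^*(u)]\le1-\mu+\delta$. Take $\theta=H/(H+2)$. Then
$(1-\theta)H=2\theta$, and the bound is at most $2\theta+\delta+H\zeta$.

For (iv), modify $r^\sigma$ as follows. The copy of $(y,Z)$ pays
$\one\{\sigma(y)\notin Z\}$ at steps $h\ge2$, and
$r_1(u,a)=(1-\eta)\PP[\psi_e(a)=\sigma(y)\mid u]$. Then
$\bar\Gamma=-\Gamma$, so Eq.~\eqref{eq:delta} holds with equality and $\bot$ is
optimal at contexts. It is optimal at test states since $\Gamma\ge0$, and at
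outcomes since actions do not matter there. So this reward is feasible. The
return of $x$ in $p'$ is $\eta L+(1-\eta)H\agr(x,\sigma)$, and some policy has
agreement $1$.
\end{proof}

\subsubsection{Suboptimal Experts}

\begin{lemma}\label{lem:sub}
Let $\eta=1/2$. There is feedback consisting of one deterministic $t$-suboptimal
expert such that, if the game is $\delta$-rigid, then $\cI\le2+2t+L\zeta$ and
$\cC(x)\ge\frac L2(1-\agr(x,\sigma^*))$ for all $x$.
\end{lemma}
\begin{proof}
Duplicating left labels preserves value and rigidity, so we may identify
$\Sigma$ with a subset of $\Lambda$. Add one test state $s_y$ for each $y$. The
environment $p$ draws an edge and starts at $u$ or at $s_y$, with probability
$1/2$ each. At $u$, all actions lead to $\E[B_y\mid u]$. At $s_y$, an action
$c\in\Sigma$ leads to $2B_y-P_{y,c}$, which is $B_y$ conditioned on
$c\notin Z$. The other actions lead to $B_y$. The expert always plays $\bot$.

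The expert is optimal for every $r^\sigma$, since there $\Gamma\ge0$. So
Eq.~\eqref{eq:witness} gives the bound on $\cC$.

Let $r$ be feasible. The expert loses $\E[B_yD]$ at the outcomes. At $s_y$, it
loses a further $(-\Gamma^*-1)_+$ at least, by comparison with the action
$\sigma^*(y)$. Hence $\E[B_yD]+\frac12\E[(-\Gamma^*-1)_+]\le t$. By
Lemma~\ref{lem:honest} with $\theta=1$:
\[
\cL(r,x^1)\le1+\E[(-\Gamma^*)_+]+2\E[B_yD]+L\zeta\le2+2t+L\zeta.\qedhere
\]
\end{proof}

\subsection{Other Proofs}\label{apx:other}

\begin{proof}[Proof of Theorem~\ref{thr:value}]
Given a circuit $\phi$, take the game $\cG_\delta(\phi)$ of Fact~\ref{fact:pcp}
below. Replace its alphabets by $\Lambda\times[K]$ and $\Sigma\times[K]$, and its
maps by $(a,k)\mapsto(\psi_e(a),k)$. Then apply Lemma~\ref{lem:det}.

If $\phi$ is unsatisfiable, the value is still at most $\delta$, so
$\cI\le H\zeta$. If $\phi$ is satisfiable, there are $K$ perfect labelings whose
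right parts $\sigma^1,\dots,\sigma^K$ differ at every vertex. Every policy has
$\sum_k\agr(x,\sigma^k)\le1$, so $\cI\ge(1-\eta)H(1-1/K)$. Take $\eta$ and $1/K$
small, and then $\delta$ small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Let $\mathcal K$ be the convex cone of real-valued rewards for which $\pi^E$ is
optimal in $p$. Each of them becomes feasible after a positive scaling and a
constant shift. So $\cI=0$ if and only if one policy is optimal in $p'$ for all
of $\mathcal K$.

We use the explicit form of the feasible set (cf.\ \cite{metelli2021}). For each
$(s,h)$, define the shaping reward
\[
b^{s,h}_k(s',a)=\one\{(s',k)=(s,h)\}-\one\{k=h-1\}\,p_k(s|s',a).
\]
All policies have the same return under it in $p$. Let $\mathcal B$ contain all
the $\pm b^{s,h}$, and the negated indicator of each triple $(s,a,h)$ that
$\pi^E$ does not visit in $p$. Then $\mathcal B\subseteq\mathcal K$. Conversely,
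any $r\in\mathcal K$ equals $\sum_{s,h}V^*_h(s)b^{s,h}-(V^*-Q^*)$, where the gap
$V^*-Q^*$ is nonnegative and vanishes on visited triples. So $\mathcal B$
generates $\mathcal K$.

A policy is therefore optimal for all of $\mathcal K$ if and only if it is
optimal for each $b\in\mathcal B$. Such a policy exists if and only if
$J^*(\sum_{b\in\mathcal B}b;p')=\sum_{b\in\mathcal B}J^*(b;p')$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:variants}]
To fix the initial state, prefix every environment with one step at a new state
$s_0$, where all actions lead to the old initial distribution. There, the MCE
expert plays uniformly and the other experts play $\bot$. For comparisons, we
prefix $(s_0,\bot)$ and tie the actions at $s_0$. Old feasible rewards extend by
zero, and new feasible rewards restrict to old ones. Playing $\bot$ at $s_0$
loses nothing, except in case (c). There it may lose some $t'\le t$, but then
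the restricted reward is feasible with $t-t'$ in place of $t$, so the bound of
Lemma~\ref{lem:sub} still holds.

For the second claim, take $p$ from case (a) and any rational $\gamma\in(0,1)$.
Let the target equal $p$, except that its transitions at contexts are
$(1-\gamma)p+\gamma p'$. Under every feasible reward, $\bot$ is optimal at test
states, and the loss incurred at contexts is $\gamma/2$ times the loss in $p'$.
Both bounds of Lemma~\ref{lem:flat} are thus multiplied by $\gamma/2$.
\end{proof}

\section{Constructing Rigid Games}\label{apx:rigid}

The label $\bot$ satisfies no edge. In both proofs we may therefore assume that
left labelings take values in $\Lambda$.

\subsection{Proof of Lemma \ref{lem:rigid}}

We use the hardness of Label Cover, which follows from the PCP theorem
\cite{almss,as} and parallel repetition \cite{raz}.

\begin{fact}\label{fact:pcp}
For every $\delta>0$ there are alphabets $\Lambda,\Sigma$ and two deterministic
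polynomial-time algorithms. The first maps a circuit $\phi$ to a game
$\cG_\delta(\phi)$, with maps $\psi_e:\Lambda\to\Sigma$, whose value is at most
$\delta$ if $\phi$ is unsatisfiable. The second maps $(\phi,w)$ to a labeling of
$\cG_\delta(\phi)$, which is perfect if $\phi(w)=1$. We call it the
\emph{canonical} labeling for $w$.
\end{fact}

The second algorithm exists because the PCP proof is efficiently computable from
the witness (see \cite{paradise} for an explicit statement), and the repeated
game is labeled coordinate by coordinate.

\paragraph{Construction.} Let $T=\lceil2/\delta\rceil$. For $j=1,\dots,T$ in
turn, let $\Lambda_{<j}=\Lambda_1\times\dots\times\Lambda_{j-1}$ (a singleton if
$j=1$), let $\delta_j=\delta/(2|\Lambda_{<j}|)$, and let $\Lambda_j,\Sigma_j$ be
the alphabets of Fact~\ref{fact:pcp} for $\delta_j$.

We sample an edge in $T$ rounds. Before round $j$, we have a history
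$u_{<j}=(u_1,\dots,u_{j-1})$, and a circuit $\phi[u_{<j},b]$ for each
$b\in\Lambda_{<j}$. For $j=1$ this circuit is $\phi$. Round $j$ does the
following.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Independently for each $b\in\Lambda_{<j}$, draw an edge $e^b_j$, with
endpoints $(u_j^b,y_j^b)$, from the game
$\cG[u_{<j},b]=\cG_{\delta_j}(\phi[u_{<j},b])$. Put $u_j=(u_j^b)_b$ and
$y_j=(y_j^b)_b$.
\item For $b\in\Lambda_{<j}$ and $c\in\Lambda_j$, let $\phi[u_{\le j},(b,c)]$ be
a circuit that accepts $w$ if and only if $\phi[u_{<j},b]$ accepts $w$ and the
canonical labeling of $\cG[u_{<j},b]$ for $w$ gives the label $c$ to $u_j^b$.
\end{enumerate}
Finally, draw an independent uniform $J\in[T]$. The new edge $e$ consists of all
these draws. Its endpoints are $u=(u_1,\dots,u_T)$ and $y=(J,u_{<J},y_J)$. The
alphabets are $\Lambda=\prod_j\Lambda_j$ and
$\Sigma=\bigsqcup_j\Lambda_{<j}\times\Sigma_j$, and:
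\[
\psi_e(a_1,\dots,a_T)=\big(b,\ \psi_{e^b_J}(a_J)\big),\qquad\text{where }b=a_{<J}.
\]
Each round increases the circuit sizes polynomially, and the number of draws is
constant. So the game can be written down in polynomial time.

\paragraph{False statements.} Fix a labeling $(a,\sigma)$. Let $W$ be the event
that $e$ is satisfied and $\phi[u_{<J},a_{<J}(u)]$ is unsatisfiable. We claim
that $\PP[W]\le\delta/2$.

Condition on $J=j$ and on $u_{<j}$. Fix $b$ such that $\phi[u_{<j},b]$ is
unsatisfiable, and condition also on the edges $e_j^{b'}$ with $b'\ne b$. The
edge $e_j^b$ is still a random edge of $\cG[u_{<j},b]$. The law of
$u_{j+1},\dots,u_T$ depends on it only through $u_j^b$. Hence
$u_j^b\mapsto a_j(u)$ is a randomized left labeling of that game. Likewise, the
last component of $\sigma(y)$ depends only on $y_j^b$, and defines a right
labeling (arbitrary where it is not in $\Sigma_j$). If $a_{<j}(u)=b$ and $e$ is
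satisfied, these labelings satisfy $e_j^b$. This has probability at most
$\delta_j$. Summing over $b$ proves the claim.

If $\phi$ is unsatisfiable, so are all the circuits $\phi[u_{<j},b]$. The value
of the game is then at most $\delta/2$.

\paragraph{A unique solution.} Let $w$ be the only satisfying assignment of
$\phi$. By induction on $j$, for each history $u_{<j}$ there is exactly one
$b^*=b^*(u_{<j})$ such that $\phi[u_{<j},b^*]$ is satisfiable. Its only solution
is $w$, and $b^*(u_{\le j})$ extends $b^*(u_{<j})$ by the canonical label of
$u_j^{b^*}$. Let $a^*(u)=b^*(u_{\le T})$. Let $\sigma^*(j,u_{<j},y_j)$ consist of
$b^*(u_{<j})$ and the canonical label of $y_j^{b^*}$. This labeling is perfect.

Suppose that $(a,\sigma)$ satisfies $e$ and $\sigma(y)\ne\sigma^*(y)$. The map
$\psi_e$ reads only the first $J$ coordinates, so $a(u)$ and $a^*(u)$ first
differ at some index $j(u)\le J$. If $j(u)<J$, then $W$ occurs. The event
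$j(u)=J$ has probability at most $1/T$, because $J$ is independent of $u$. The
total probability is at most $\delta/2+1/T\le\delta$. \qed

\subsection{Proof of Lemma \ref{lem:strong}}

We use the following weak form of the plane-versus-point theorem \cite{rs,mr}. A
\emph{table} assigns to each affine plane of $\FF^N$ a polynomial of degree at
most $d$ on that plane.

\begin{fact}\label{fact:ldt}
For every $\delta>0$ there are constants $\ell,c$ with the following property.
Let $N\ge3$, $d\ge1$, and let $\FF$ be a finite field with $|\FF|\ge(Nd)^c$. For
every $\sigma:\FF^N\to\FF$ and every table $\mathsf T$, there are polynomials
$Q^1,\dots,Q^\ell$ of degree at most $d$ such that, for a uniform plane $\Pi$ and
a uniform $y\in\Pi$:
\[
\PP\big[\mathsf T(\Pi)(y)=\sigma(y)\notin\{Q^1(y),\dots,Q^\ell(y)\}\big]\le\delta .
\]
\end{fact}

At the cost of larger constants, one list serves all tables. Indeed, start from
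the empty list. While some table violates the bound, add the list that the fact
gives for that table with error $\delta/2$. Each time, the fraction of points
with $\sigma(y)\in\{Q^i(y)\}_i$ grows by at least $\delta/2$, so we stop within
$2/\delta$ rounds. By averaging, the final list also serves randomized tables.

\paragraph{A system with a unique solution.} Convert $\phi$ into a 3CNF with the
same number of solutions and with variables $w(v)$, $v\in\{0,1\}^n$, where
$n=O(\log|\phi|)$. To do so, use one variable per input and per gate, and force
the spare variables to $0$. Clauses may repeat literals. For each $v$, include
the clause ``$w(v)=0$ or $w(v)=1$ or $w(v)=1$''.

Let $m=3n+3$, let $d=4m$, and let $\FF$ be a prime field whose size is a large
enough polynomial in $m$. Write $X=(X^1,X^2,X^3,b_1,b_2,b_3)\in\FF^m$, with
$X^i\in\FF^n$. Let $\Phi$ be the multilinear polynomial that, on $\{0,1\}^m$,
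indicates the presence of the clause $\bigvee_i(w(X^i)=b_i)$. For a polynomial
$w$ on $\FF^n$, put
\[
C_w(X)=\Phi(X)\prod_{i=1}^3\big(w(X^i)-b_i\big).
\]
Then $C_w$ vanishes on $\{0,1\}^m$ if and only if $w$ restricts to a Boolean
satisfying assignment. For the $j$-th coordinate $X_j$ of $X$, let
$\mathsf L_jC=(1-X_j)C|_{X_j=0}+X_jC|_{X_j=1}$. These operators do not increase
the degree, and $\mathsf L_m\cdots\mathsf L_1C$ is the multilinear extension of
the restriction of $C$ to $\{0,1\}^m$.

For a polynomial $Q(z,X)$ on $\FF^{1+m}$, put $Q_j=Q(j,\cdot)$ and
$w_Q(X^1)=Q_{m+1}(X^1,0,\dots,0)$. Let $\lambda_0,\dots,\lambda_{m+1}$ be the
Lagrange basis for the nodes $0,\dots,m+1$. Consider the identities, for all
$j\in[m]$:
\begin{gather*}
Q(z,X)=\sum_{i=0}^{m+1}\lambda_i(z)Q_i(X),\qquad
Q_{m+1}(X)=w_Q(X^1),\qquad Q_{m+1}=\mathsf L_jQ_{m+1},\\
Q_0=C_{w_Q},\qquad Q_j=\mathsf L_jQ_{j-1},\qquad Q_m=0 .
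\end{gather*}
They say that $w_Q$ is the multilinear extension of a satisfying assignment, and
they determine $Q$ from $w_Q$. So their solutions are in bijection with the
satisfying assignments, and have degree at most $3m+1\le d$.

Checking all the identities at a point $(z,X)$ reads $Q$ at $k=O(m)$ points
$q_1,\dots,q_k$, which depend only on $(z,X)$. If $Q$ has degree at most $d$, each
identity has degree at most $4d$. By the Schwartz--Zippel lemma, such a $Q$ that
is not a solution passes the check at a uniform point with probability at most
$4d/|\FF|$.

\paragraph{The game.} A left vertex is a uniform tuple $u=(z,X,v_0,v_1,v_2)$,
with $v_i\in\FF^{1+m}$. Let $\gamma^0$ be the curve of degree less than $k$ with
$\gamma^0(i)=q_i$ for $i\in[k]$, and put
\[
\gamma_u(\tau_0,\tau_1,\tau_2)=\gamma^0(\tau_0)
+(v_0+\tau_1v_1+\tau_2v_2)\prod_{i=1}^k(\tau_0-i).
\]
An edge is a pair $(u,\tau)$ with $\tau\in\FF^3$ uniform, and its right endpoint
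is $y=\gamma_u(\tau)$. Let $\Sigma=\FF$. Let $\Lambda$ be the set of polynomials
in $\tau$ of degree at most $d(k+1)$ in total, and at most $d$ in
$(\tau_1,\tau_2)$. Put $\psi_e(a)=a(\tau)$ if the values $a(i,0,0)$, $i\in[k]$,
pass the check at $(z,X)$, and $\psi_e(a)=\bot$ otherwise.

The game has size $2^{\operatorname{poly}(m)}$. A solution $Q^*$ gives the
perfect labeling $a^*(u)=Q^*\circ\gamma_u$, $\sigma^*=Q^*$.

\paragraph{Soundness.} Fix a labeling $(a,\sigma)$. Let $Q^1,\dots,Q^\ell$ be a
list for $\sigma$ that serves all tables with error $\delta/2$. Except with
probability $O(k/|\FF|)$, we have $\tau_0\notin[k]$ and $v_1,v_2$ are linearly
independent. Conditioned on this, $\gamma_u(\tau_0,\cdot,\cdot)$ parametrizes a
uniform plane, and $y$ is uniform on it given $(u,\tau_0)$. So
$a(u)(\tau_0,\cdot,\cdot)$ is a randomized table.

Consequently, outside events of the stated probabilities, a satisfied edge has,
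for some $i\in[\ell]$:
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item $a(u)(\tau)=Q^i(\gamma_u(\tau))$, by Fact~\ref{fact:ldt} (probability
$\delta/2+O(k/|\FF|)$);
\item hence $a(u)=Q^i\circ\gamma_u$, by the Schwartz--Zippel lemma in $\tau$
(probability $\ell d(k+1)/|\FF|$);
\item hence $Q^i$ passes the check at $(z,X)$, and so it is a solution
(probability $4\ell d/|\FF|$).
\end{enumerate}
For large enough $\FF$, these probabilities sum to at most $\delta$. If $\phi$ is
unsatisfiable there is no solution, so the value is at most $\delta$. If $\phi$
has exactly one satisfying assignment, then $Q^i=Q^*$ and $a(u)=a^*(u)$, so the
game is strongly $\delta$-rigid. \qed

\end{document}
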